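# Learning Rates for Non-Crossing Kernel-Based Expectile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional expectiles increase with their level, and upper expectiles are monotone and subadditive in the response. We ask for which kernels the support vector machine estimator of expectiles keeps these properties on every data set, and how fast such kernels can learn. The three properties turn out to be equivalent, and they hold exactly when taking absolute values does not increase the norm of the reproducing kernel Hilbert space. Our main result determines, up to at most a logarithmic factor, the best learning rate that any such kernel attains on periodic Hölder classes of smoothness $\alpha$ in dimension $d$. The exponent is the minimax one if and only if $\alpha\le1$, or $\alpha\le2$ and $d\le4$. For $\alpha>1$ and $d\ge5$, it is strictly better for the mean than for every other expectile.

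## 1 Introduction

Let $D=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from a distribution $P$ on $X\times\mathbb R$. For $\tau\in(0,1)$, the conditional $\tau$-expectile $f^\star_\tau$ of [15] minimizes the risk $\mathcal R_{\tau,P}(f):=\mathbb E_PL_\tau(y,f(x))$ of the asymmetric least squares loss
$$
L_\tau(y,t):=\begin{cases}(1-\tau)(y-t)^2,&y<t,\\ \tau(y-t)^2,&y\ge t.\end{cases}
$$
Given a kernel $k$ with reproducing kernel Hilbert space (RKHS) $H$ and a parameter $\lambda>0$, it can be estimated by the support vector machine (SVM)
$$
f_{D,\lambda,\tau}:=\arg\min_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^nL_\tau(y_i,f(x_i)),\tag{1}
$$
see [7, 20]. Farooq and Steinwart [8] proved the calibration inequality
$$
c_\tau\|f-f_\tau^\star\|_{L_2(P_X)}^2\le\mathcal R_{\tau,P}(f)-\mathcal R_{\tau,P}(f^\star_\tau)\le C_\tau\|f-f_\tau^\star\|_{L_2(P_X)}^2,\tag{2}
$$
where $c_\tau:=\min\{\tau,1-\tau\}$ and $C_\tau:=1-c_\tau$. They also showed that Gaussian kernels reach the minimax rate $n^{-2\alpha/(2\alpha+d)}$ of [18] up to a logarithmic factor. For least squares, this factor has since been removed [14].

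The interest in expectiles comes largely from their order properties. They increase with $\tau$, and for $\tau\ge1/2$ they are coherent risk measures, hence monotone and subadditive [3]. The estimator (1) need not inherit any of this. With a Gaussian kernel, an estimated $0.9$-expectile can lie below the estimated $0.1$-expectile, and raising an observed loss can lower an estimated risk. For quantiles, crossing is usually repaired by adding constraints [2, 19] or by rearranging the fitted curves [5]. We leave (1) unchanged and ask:

*For which kernels do the estimated expectiles never cross, and what is the best learning rate among these kernels?*

The first part has a short answer. Non-crossing, monotonicity and subadditivity are each equivalent to the inequality $\||f|\|_H\le\|f\|_H$ on $H$. The link between this inequality, positive resolvents and inverse M-matrices is classical [1, 4, 6]. Kim [12] recently used a condition of this type to construct non-negative kernel approximators, with the exponential kernel on the line as an example.

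The second part is our main subject. With $\beta:=\min\{\alpha,2\}$, we show that the best rate is $n^{-\rho}$, up to at most a logarithmic factor, where
$$
\rho=\frac{2\beta}{2\beta+d+\theta\,(\beta-1)_+(d-4)_+},\qquad
\theta:=\begin{cases}1,&\tau\ne1/2,\\ 2/d,&\tau=1/2.\end{cases}\tag{3}
$$
Saturation at smoothness two is to be expected from Korovkin's theory of positive operators [13]. Dimension four is known to be critical for one particular positive method, Laplacian smoothing on graphs [10, 17]. To our knowledge, the exponent (3), its jump at $\tau=1/2$, and the lower bound over all non-crossing kernels are new. This includes the case $\tau=1/2$, where (3) is the best rate of kernel ridge regression, or simple kriging, with weights that are non-negative for every design and every $\lambda$.

Section 2 characterizes non-crossing kernels. Section 3 states the learning rates, describes kernels that attain them, and compares them with earlier work. Section 4 contains the proofs.

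## 2 Properties of Non-Crossing Kernels: Monotonicity and Subadditivity

In this section $X$ is any non-empty set and $k$ is a positive semi-definite kernel on $X$. We call $(x_1,\dots,x_n)$ the design and allow repeated points.

**Definition 1.** The kernel $k$ is *non-crossing* if $f_{D,\lambda,\tau}\le f_{D,\lambda,\tau'}$ on $X$ for all finite data sets $D$, all $\lambda>0$ and all $\tau<\tau'$.

For a fixed design and $\lambda$, write $F_\tau(y):=f_{D,\lambda,\tau}$, where $y\in\mathbb R^n$ is the vector of responses. For $a\in[0,\infty)^n$, let $k_a$ be the reproducing kernel of $H$ under the inner product
$$
\langle f,v\rangle_a:=n\lambda\langle f,v\rangle_H+\sum_ia_if(x_i)v(x_i).
$$
Then $S_ay:=\sum_ia_iy_ik_a(\cdot,x_i)$ is the kernel ridge regression fit with observation weights $a$.

**Theorem 2.** *The following are equivalent.*

*i) $k$ is non-crossing.*

*ii) For some pair $\tau<\tau'$, we have $F_\tau(y)\le F_{\tau'}(y)$ for all designs, $\lambda$ and $y$.*

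*iii) For some $\tau$, the map $F_\tau$ is non-decreasing in $y$ for all designs and $\lambda$.*

*iv) For some $\tau>1/2$, we have $F_\tau(y+y')\le F_\tau(y)+F_\tau(y')$ for all designs, $\lambda$, $y$ and $y'$.*

*v) For every Gram matrix $K$ of $k$ and every $\delta>0$, the off-diagonal entries of $(K+\delta I)^{-1}$ are non-positive.*

*vi) For every $f\in H$, we have $|f|\in H$ and $\||f|\|_H\le\|f\|_H$.*

*In this case $k_a\ge k_{a'}\ge0$ pointwise whenever $a\le a'$, and for all $\tau\ge1/2$ and $x\in X$,*
$$
F_\tau(y)(x)=\max_{a\in[1-\tau,\tau]^n}S_ay(x).\tag{4}
$$

Formula (4) is a regularized version of the dual representation of expectiles in [3]. Since $F_{1-\tau}(y)=-F_\tau(-y)$, it shows that iii) then holds for all $\tau$, and iv) for all $\tau\ge1/2$.

By vi), a Gaussian kernel on a set with interior points is never non-crossing, because its RKHS consists of smooth functions and contains functions with simple zeros. By ii), crossings then occur for every pair of levels. On the other hand, vi) holds for the kernel $e^{-|x-x'|}$ on $\mathbb R$, whose RKHS is $W_2^1(\mathbb R)$.

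Condition vi) also holds if $H$ consists of the functions that are constant on the cells of a finite partition of $X$, with a Hilbert norm of the form
$$
\|f\|_H^2=\sum_sc_sf(s)^2+\sum_{s,s'}c_{ss'}\big(f(s)-f(s')\big)^2,\qquad c_s,c_{ss'}\ge0,\tag{5}
$$
where $s,s'$ run over the cells. Clipping at $\pm1$ does not increase such a norm. For these kernels, $|y_i|\le1$ therefore implies $|f_{D,\lambda,\tau}|\le1$.

## 3 Optimal Kernels and Learning Rates

From now on $X=\mathbb R^d/\mathbb Z^d$, so that there are no boundary effects, and $\mu$ is the uniform distribution on $X$. For $\alpha>0$ put $j:=\lceil\alpha\rceil-1$. Let $\mathcal C^\alpha$ be the set of functions on $X$ whose partial derivatives of order at most $j$ are bounded by $1$, and whose derivatives of order $j$ are $(\alpha-j)$-Hölder with constant $1$.

Let $\mathcal P_{\alpha,\tau}$ be the set of distributions on $X\times[-1,1]$ with $P_X=\mu$ and $f_\tau^\star\in\mathcal C^\alpha$. As in [8] we evaluate the clipped function $\widehat f:=\max\{-1,\min\{f,1\}\}$. We define
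$$
\mathcal E_n:=\inf_{k,\lambda}\ \sup_{P\in\mathcal P_{\alpha,\tau}}\mathbb E_{D\sim P^n}\Big[\mathcal R_{\tau,P}(\widehat f_{D,\lambda,\tau})-\mathcal R_{\tau,P}(f_\tau^\star)\Big],
$$
where the infimum runs over all $\lambda>0$ and all bounded measurable non-crossing kernels. Thus $k$ and $\lambda$ may depend on $n,d,\alpha,\tau$, but not on the data. The kernel need not be continuous or translation invariant.

**Theorem 3.** *Let $d\ge1$, $\alpha>0$, $\tau\in(0,1)$, and let $\rho$ be given by (3). Put $l_n:=1$ if $d\le3$ or $\alpha\le1$, and $l_n:=\log n$ otherwise. There are constants $c,C>0$, depending only on $d,\alpha,\tau$, such that for all $n\ge3$,*
$$
c\,l_n^{-1}\,n^{-\rho}\le\mathcal E_n\le C\,l_n\,n^{-\rho}.
$$

For example, let $\alpha=2$ and $d=8$. The minimax exponent is $1/3$. The best non-crossing kernel achieves $4/13$ for the mean and $1/4$ for every other expectile. The lower bound also holds for unclipped estimators, and for the larger, non-periodic Hölder classes on the cube.

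Informally, the loss in high dimensions arises as follows. The weights of a non-crossing kernel are, up to normalization, the absorption probabilities of a Markov chain started at the test point. For an error $\varepsilon$, the chain has to be absorbed within distance $b=\varepsilon^{1/\beta}$. If $\beta>1$, its position also has to be a martingale down to a much finer scale $\eta$. It then visits only about $(b/\eta)^2$ cells of size $\eta$ and leaves a weight of about $(\eta/b)^2$ in each. A prediction inside such a cell has variance at least $(\eta/b)^4/(n\eta^d)$. This exceeds the usual $1/(nb^d)$ exactly when $d>4$.

We now describe the optimal kernels. Let $1/\eta\ge3$ be an integer, let $\Gamma:=\eta\mathbb Z^d/\mathbb Z^d$, and let $A_s:=s+[-\eta/2,\eta/2)^d$. On the functions that are constant on each cube $A_s$, $s\in\Gamma$, consider the discrete Sobolev norm
$$
\|f\|_H^2:=\eta^d\sum_{s\in\Gamma}\Big(f(s)^2+\eta^{-2}\sum_{j=1}^d\big(f(s+\eta\mathbf e_j)-f(s)\big)^2\Big).\tag{6}
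$$
It has the form (5). For $t\ge1$, let $\Psi_d(t)$ be $1$ if $d\le3$, $1+\log t$ if $d=4$, and $t^{d-4}$ if $d\ge5$.

**Theorem 4.** *Let $P$ be a distribution on $X\times[-1,1]$ such that $f_\tau^\star\in\mathcal C^\alpha$ and $P_X$ has a density with values in $[1/\kappa,\kappa]$. Let $n\ge3$, $\eta\le b\le1$ and $n\eta^d\ge\kappa^{-1}\log^2n$. Then the SVM with norm (6) and $\lambda=b^2$ satisfies*
$$
\mathbb E\|f_{D,\lambda,\tau}-f_\tau^\star\|_{L_2(P_X)}^2\le C\Big(b^{2\beta}+\eta^{2\min\{\beta,1\}}+\frac{\Psi_d(b/\eta)}{nb^d}\Big),
$$
*where $C$ depends only on $d,\alpha,\tau,\kappa$.*

Optimizing over $\eta$ and $b$ gives (3) with $\theta=1$. The optimal values do not depend on $\tau$. Hence one kernel and one $\lambda$ produce a family of ordered curves that attains this rate at every level with $f_\tau^\star\in\mathcal C^\alpha$. For the mean, one can do better.

**Theorem 5.** *Let $d\ge5$, $\alpha>1$ and $\tau=1/2$. For all large $n$ there are a norm of the form (5) and a $\lambda>0$ such that*
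$$
\sup_{P\in\mathcal P_{\alpha,1/2}}\mathbb E\|f_{D,\lambda,1/2}-f_{1/2}^\star\|_{L_2(\mu)}^2\le C\Big(\frac{\log^2n}n\Big)^{\rho},
$$
*where $\rho$ is given by (3) with $\theta=2/d$, and $C$ depends only on $d$ and $\alpha$.*

This kernel essentially uses only the data in thin neighborhoods of parallel four-dimensional sheets. It fits each sheet separately, with a comparatively large error, and predicts elsewhere by averaging over nearby sheets. For $\tau\ne1/2$ such averaging cannot help, because the maximum in (4) turns errors at the training points into a bias of fixed sign. Lemma 7 below makes this precise.

Let us compare these results with earlier ones. The rates in [8, 14] concern Gaussian kernels, which violate all three order properties. Theorem 3 shows that these properties can be had without lowering the exponent precisely when $\alpha\le1$, or $\alpha\le2$ and $d\le4$.

Green, Balakrishnan and Tibshirani [10] study least squares with a Laplacian penalty on a neighborhood graph, following the results of [17] on grids. Over $W_2^1$ they obtain the minimax in-sample rate for $d\le3$, lose a logarithmic factor for $d=4$, and prove a slower upper bound for $d\ge5$. The trace computation in Theorem 4 is of the same kind as theirs. Their graph depends on the design and their function class differs from ours, so Theorem 3 does not formally apply to their estimator. What it adds is the range $1<\alpha\le2$, all expectile levels, and matching lower bounds in every dimension for an entire class of kernels.

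## 4 Proofs

We write $\lesssim$ for inequalities up to constants that depend only on $d,\alpha,\tau$, and on $\kappa$ where it occurs.

### 4.1 Proofs of Section 2

Let $\psi_\tau(r):=\tau r$ for $r\ge0$ and $\psi_\tau(r):=(1-\tau)r$ for $r<0$. The function $f=F_\tau(y)$ is characterized by
$$
n\lambda\langle f,v\rangle_H=\sum_i\psi_\tau(r_i)v(x_i)\quad\text{for all }v\in H,\qquad r_i:=y_i-f(x_i).\tag{7}
$$
In particular, $F_\tau$ is positively homogeneous. Adding $\sum_ia_if(x_i)v(x_i)$ to both sides gives, for every $a$,
$$
F_\tau(y)=S_ay+\sum_i\big(\psi_\tau(r_i)-a_ir_i\big)k_a(\cdot,x_i).\tag{8}
$$
Computing $\langle k_{a'}(\cdot,x'),v\rangle_a$ in the same way gives
$$
k_a(x,x')-k_{a'}(x,x')=\sum_i(a_i'-a_i)\,k_a(x,x_i)\,k_{a'}(x_i,x').\tag{9}
$$

Extend the design by finitely many points and extend $a$ by zeros. Let $K'$ be the Gram matrix of $k_0=k/(n\lambda)$ on the extended family. By (9), the Gram matrix of $k_a$ is
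$$
(I+K'\operatorname{diag}a)^{-1}K'=\lim_{\delta\downarrow0}\big((K'+\delta I)^{-1}+\operatorname{diag}a\big)^{-1}.\tag{10}
$$

We also use a standard consequence of the Neumann series. If $Q$ is positive definite with non-positive off-diagonal entries, then $Q^{-1}$ has non-negative entries. Moreover, $(Q^{-1})_{uv}>0$ exactly when $u$ and $v$ lie in the same component of the graph of non-zero entries of $Q$.

**Proof of Theorem 2.** Assume v). Then (10) gives $k_a\ge0$, and (9) shows that $k_a$ decreases in $a$. For $\tau\ge1/2$ we have $\psi_\tau(r)=\max_{t\in[1-\tau,\tau]}tr$, so (8) yields (4). Together with $F_{1-\tau}(y)=-F_\tau(-y)$, formula (4) implies i) to iv).

Clearly i) implies ii). So does iv), since it gives $0\le F_\tau(y)+F_\tau(-y)=F_\tau(y)-F_{1-\tau}(y)$.

We next show that each of ii) and iii) implies v). Fix a design, $\lambda$, and an index $j$ with $k(x_j,x_j)>0$.

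- Under iii), put $u:=F_\tau(\mathbf e_j)$ and $c:=1-\tau$.
- Under ii), put $f:=\tau k(\cdot,x_j)/(n\lambda)$ and $y:=(f(x_i))_i+\mathbf e_j$. Then $f=F_\tau(y)$ by (7). Put $u:=F_{\tau'}(y)-f$ and $c:=1-\tau'$.

In both cases $u\ge0$, and $u\ne0$ by (7). The residuals of $F_\tau(\mathbf e_j)$, respectively $F_{\tau'}(y)$, equal $-u(x_i)\le0$ for $i\ne j$. Hence (7) shows that $\langle u,v\rangle_{c\mathbf 1}=\vartheta v(x_j)$ for all $v$ and some number $\vartheta$, that is, $u=\vartheta k_{c\mathbf 1}(\cdot,x_j)$. Evaluating at $x_j$ gives $\vartheta>0$, and so $k_{c\mathbf 1}(\cdot,x_j)\ge0$. The last inequality is trivial if $k(x_j,x_j)=0$. By (10), the Gram matrix of $ck_{c\mathbf 1}$ on the design is $I-\delta(K+\delta I)^{-1}$ with $\delta=n\lambda/c$. This proves v).

Assume vi) and let $y\ge0$. Replacing $f$ by $|f|$ does not increase the objective (1) for $\tau=1/2$, so $F_{1/2}(y)\ge0$ by uniqueness. Since $F_{1/2}$ is linear, iii) follows.

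Finally, a function $f$ lies in $H$ with $\|f\|_H\le t$ if and only if $t^2k-f\otimes f$ is positive semi-definite [16, Theorem 3.11]. Equivalently, $\mathbf f^\top(K+\delta I)^{-1}\mathbf f\le t^2$ for all designs and $\delta>0$, where $\mathbf f:=(f(x_i))_i$. Under v), replacing $\mathbf f$ by $|\mathbf f|$ does not increase this form. Hence v) implies vi). ∎

### 4.2 Proofs of Section 3: Lower Bounds

Fix a bounded measurable non-crossing kernel and $\lambda>0$. By the symmetry $y\mapsto-y$ we may assume $\tau\ge1/2$. We write $F:=F_\tau$, and we call $a$ *admissible* if $a\in[1-\tau,\tau]^n$.

Embed $X$ in $\mathbb R^{2d}$ by $\phi(x):=(\cos2\pi x^{(j)},\sin2\pi x^{(j)})_{j\le d}$, and put $\mathsf d(x,x'):=|\phi(x)-\phi(x')|$. A ball of radius $R$ in this metric has measure $\lesssim R^d$.

For a given design, define
$$
g:=\tau k_{\tau\mathbf 1},\qquad w_i(x):=g(x,x_i),\qquad W\varphi:=\sum_i\varphi(x_i)w_i,\qquad h:=\sum_iw_i.
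$$
Thus $W$ is the linear fit $S_{\tau\mathbf 1}$, and $k_a\ge g\ge0$ for all admissible $a$. We measure the quality of $W$ by
$$
\Delta:=|h-1|+|W\phi-h\phi|,\qquad V:=\Big(\sum_iw_i^2\Big)^{1/2},\qquad m(x):=\sum_iw_i(x)\,\mathsf d(x,x_i).
$$
Given $\eta\in(0,1]$, we call $z\in X$ *good* if $\Delta(z)<\eta/2$. At good points, $1/2\le h\le2$ and $|W\phi/h-\phi|\le\eta$.

The first lemma says that the weights must cluster at scale $\eta$. Its proof combines a martingale estimate with Kac's second moment formula, see [9].

**Lemma 6.** *Fix a design, a point $x_0$, and $0<\eta\le\min\{R,1\}$. Let $\sigma$ be a finite measure concentrated on good points within distance $R$ of $x_0$. Then*
$$
\Big(\int g(x_0,z)\,d\sigma(z)\Big)^2\le16\Big(h(x_0)+\frac{24R\,m(x_0)}{\eta^2}\Big)\iint_{\mathsf d(z,z')\le6\eta}g(x_0,z)g(z,z')\,d\sigma(z)\,d\sigma(z').
$$

**Proof.** Since $g$ is bounded, the law of large numbers for empirical measures drawn from $\sigma$ reduces the claim to finitely supported $\sigma$.

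Consider the index set consisting of the $n$ design indices, one index for $x_0$, and one for each atom of $\sigma$. By (10), the Gram matrix of $g$ is the limit of $Q^{-1}$ as $\delta\downarrow0$, where
$$
Q:=(\tau K'+\delta I)^{-1}+\operatorname{diag}(\mathbf 1_{\rm des})
$$
and $\mathbf 1_{\rm des}$ is the indicator of the design indices. All quantities in the lemma are continuous in this Gram matrix, and goodness is an open condition. We may therefore assume $g=Q^{-1}$.

The function $g(x_0,\cdot)$ vanishes outside the component of $x_0$ in the graph of $Q$, so we restrict to this component. If it contains no atom, there is nothing to prove. Otherwise it contains a design index, because $h>0$ at atoms. Then $h>0$ on the whole component.

Let $(Z_t)$ be the continuous-time chain started at $x_0$ that jumps from $u$ to $v\ne u$ at rate $-Q_{uv}h(v)/h(u)$, and is absorbed at a design index $u$ at rate $1/h(u)$. Since $Qh=\mathbf 1_{\rm des}$, the total rate at $u$ is $Q_{uu}$. The expected time spent at $v$ before absorption, starting from $u$, is thus $g(u,v)h(v)/h(u)$. In particular, the chain is absorbed at $i$ with probability $w_i(x_0)/h(x_0)$.

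Put $M_t:=(W\phi/h)(Z_t)$ before absorption, and $M_t:=\phi(x_i)$ after absorption at $i$. Since $Q(W\phi)=\phi\mathbf 1_{\rm des}$, this is a bounded martingale.

Let $T_1$ be the first time at which the chain is at an atom. Let $T_{j+1}$ be the first time after $T_j$ at which it is at an atom at distance more than $3\eta$ from $Z_{T_j}$. Let $J$ be the number of finite $T_j$. If $T_{j+1}<\infty$, then $M_{T_j}$ and $M_{T_{j+1}}$ are at least $\eta$ apart, and both lie in the ball of radius $2R$ around $\phi(x_0)$.

The convex function $\Phi(u):=(R^2+|u-\phi(x_0)|^2)^{1/2}$ has Hessian at least $I/(12R)$ on that ball. Optional stopping therefore gives
$$
\mathbb E\Phi(M_{T_{j+1}})-\mathbb E\Phi(M_{T_j})\ge\frac{\eta^2}{24R}\,\mathbb P(T_{j+1}<\infty).
$$
We have $\Phi\ge R$ and $\mathbb E\Phi(M_\infty)\le R+m(x_0)/h(x_0)$. Summing over $j$ yields
$$
\mathbb EJ\le1+\frac{24R\,m(x_0)}{\eta^2h(x_0)}.
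$$

For $j\le J$ let $O_j:=\int_{T_j}^{T_{j+1}}\sigma(Z_t)\,dt$. Here $\sigma(Z_t)$ is the mass of the current state, and is zero away from the atoms and after absorption. Then
$$
\mathbb E\sum_jO_j=\int\frac{g(x_0,z)h(z)}{h(x_0)}\,d\sigma(z).
$$
Any two atoms visited during $[T_j,T_{j+1})$ are within distance $6\eta$. By the Markov property,
$$
\mathbb E\sum_jO_j^2\le2\iint_{\mathsf d(z,z')\le6\eta}\frac{g(x_0,z)g(z,z')h(z')}{h(x_0)}\,d\sigma(z)\,d\sigma(z').
$$
The claim follows from $(\mathbb E\sum_jO_j)^2\le\mathbb EJ\cdot\mathbb E\sum_jO_j^2$ and the bounds $1/2\le h\le2$ at atoms. ∎

The next lemma bounds the linear quantities by errors of the nonlinear estimator $F$. The design and $x_0$ are still fixed. For $\varphi:X\to\mathbb R$, let $F(\varphi)$ be the fit to the responses $\varphi(x_i)$.

Let $\omega_i,\chi_i$ be independent and uniform on $\{0,1\}$, and put $\xi_i:=\chi_i(\omega_i-\tau)$. The $\tau$-expectiles of $\omega_i$ and $\xi_i$ are $\tau$ and $0$. With expectations over these bits only, define
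$$
e_\varphi:=\max_\pm|F(\pm\varphi)(x_0)\mp\varphi(x_0)|,\qquad e_\omega:=\mathbb E|F(\omega)(x_0)-\tau|,\qquad e_\xi:=\mathbb E|F(\xi)(x_0)|.
$$
In particular, $e_1$ is the error for the constant function $1$.

**Lemma 7.** *We have $|W\varphi(x_0)-\varphi(x_0)|\le e_\varphi$ and $V(x_0)\lesssim e_\xi$. If $\tau>1/2$, then also*
$$
\sum_iw_i(x_0)\,|W\varphi(x_i)-\varphi(x_i)|\lesssim e_\varphi,\qquad\sum_iw_i(x_0)V(x_i)\lesssim e_1+e_\omega+e_\xi.\tag{11}
$$

**Proof.** By (4), we have $-F(-\varphi)\le S_a\varphi\le F(\varphi)$. Hence
$$
|S_a\varphi(x_0)-\varphi(x_0)|\le e_\varphi\quad\text{for all admissible }a,\tag{12}
$$
which contains the first claim.

Fix $x\in X$. By (4) and $k_a\ge g$, the function $y\mapsto F(y)(x)-(1-\tau)\sum_jw_j(x)y_j$ is non-decreasing. Put $T:=\sum_jw_j(x)(\xi_j-\mathbb E\xi_j)$. Non-decreasing functions of independent variables have non-negative covariance [11]. Therefore
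$$
2\,\mathbb E|F(\xi)(x)|\ge\operatorname{Cov}\big(F(\xi)(x),\operatorname{sign}T\big)\ge(1-\tau)\,\mathbb E|T|\gtrsim V(x),\tag{13}
$$
where the last step uses $\mathbb E|T|\ge(\mathbb ET^2)^{3/2}(\mathbb ET^4)^{-1/2}$. This proves the second claim. Conditionally on $\chi_i=0$, the same bound holds with the term $w_i(x)^2$ omitted from $V(x)$.

Now let $\tau>1/2$ and put $r_i:=\varphi(x_i)-W\varphi(x_i)$. The derivation of (8) also gives
$$
S_a\varphi-W\varphi=\sum_i(a_i-\tau)r_ik_a(\cdot,x_i).
$$
Choose $a_i=1-\tau$ where $r_i<0$, and $a_i=\tau$ elsewhere. Then (12) yields $(2\tau-1)\sum_iw_i(x_0)(-r_i)_+\le2e_\varphi$. Applying this to $-\varphi$ as well proves the first part of (11).

For the second part, choose the random weights $a_i:=\tau$ if $\omega_i=1$, and $a_i:=1-\tau$ if $\omega_i=0$. Put
$$
B:=-\mathbb E\,S_a(\omega-\tau\mathbf 1)(x_0).
$$

*The diagonal terms.* We have $a_i(\omega_i-\tau)=\pm\tau(1-\tau)$. Let $a^{i+}$ and $a^{i-}$ denote $a$ with its $i$-th entry set to $\tau$ and $1-\tau$. Averaging the $i$-th summand over $\omega_i$ and using (9), we obtain
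$$
B=\frac{\tau(1-\tau)(2\tau-1)}2\sum_i\mathbb E\,k_{a^{i-}}(x_0,x_i)k_{a^{i+}}(x_i,x_i)\gtrsim\sum_iw_i(x_0)w_i(x_i).\tag{14}
$$

*An upper bound for $B$.* Apply (8) with these weights to $y=\omega$ and to $y=\mathbf 1$, and note that $0\le F(\omega)\le F(\mathbf 1)$. For $y=\omega$, the coefficient $\psi_\tau(r_i)-a_ir_i$ vanishes if $\omega_i=0$. It equals $(2\tau-1)(F(\omega)(x_i)-1)_+$ if $\omega_i=1$. In both cases it is at most the corresponding coefficient for $y=\mathbf 1$. Hence, at $x_0$,
$$
F(\omega)-S_a\omega\le F(\mathbf 1)-S_a\mathbf 1\le2e_1.
$$
Together with (12), this gives
$$
B\le e_\omega+3e_1.\tag{15}
$$

*The off-diagonal terms.* Apply (8) to $y=\xi$, and keep only the summands with $\chi_i=0$, the others being non-negative:
$$
F(\xi)(x_0)\ge S_a\xi(x_0)+\sum_{i:\chi_i=0}\big(\psi_\tau(r_i)-a_ir_i\big)w_i(x_0).
$$
The first term on the right has expectation $-B/2$. Given $\chi_i=0$, the residual $r_i=-F(\xi)(x_i)$ does not depend on $\omega_i$. Averaging $\psi_\tau(r_i)-a_ir_i$ over $\omega_i$ thus gives $(\tau-\frac12)|r_i|$. By the conditional version of (13),
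$$
\sum_iw_i(x_0)\Big(\sum_{j\ne i}w_j(x_i)^2\Big)^{1/2}\lesssim e_\xi+B.
$$
Adding (14) and using (15) completes the proof. ∎

Now let $x_0,\dots,x_n$ be independent with distribution $\mu$. Let $\varepsilon\in(0,1]$ satisfy
$$
\sup_{P\in\mathcal P_{\alpha,\tau}}\mathbb E\|\widehat f_{D,\lambda,\tau}-f_\tau^\star\|_{L_2(\mu)}^2\le\varepsilon^2.
$$
Put $b:=\varepsilon^{1/\beta}$ and $\Omega:=\{F(\mathbf 1)(x_0)\le8\}$. On $\Omega$ we have $h(x_0)\le8$.

**Lemma 8.** *The following bounds hold.*

*i) $\mathbb P(\Omega^c)+\mathbb E\,\mathbf 1_\Omega\big(\Delta(x_0)^2+V(x_0)^2\big)\lesssim\varepsilon^2$.*

*ii) $\mathbb E\,\mathbf 1_\Omega\sum_{i:\,\mathsf d(x_0,x_i)>R}w_i(x_0)\lesssim(b/R)^\beta$ for all $R>0$. If $\beta>1$, then $\mathbb E\,\mathbf 1_\Omega m(x_0)\lesssim b$.*

*iii) If $\tau>1/2$, then $\mathbb E\,\mathbf 1_\Omega\sum_iw_i(x_0)\big(\Delta(x_i)+V(x_i)\big)\lesssim\varepsilon$.*

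**Proof.** Let $\varphi$ be one of the functions $1$, $\ell^{-\alpha}\cos2\pi\ell x^{(j)}$ and $\ell^{-\alpha}\sin2\pi\ell x^{(j)}$, where $\ell\in\mathbb N$ and $j\le d$. For a small constant $c_0\le1/8$, the responses $y=\pm c_0\varphi(x)$, $y=c_0\omega$ and $y=c_0\xi$ define distributions in $\mathcal P_{\alpha,\tau}$.

For $y\equiv c_0$, the clipped error at $x_0$ is at least $7c_0$ on $\Omega^c$. Hence $\mathbb P(\Omega^c)\lesssim\varepsilon^2$. By (4), we have $|F(y)|\le\|y\|_\infty F(\mathbf 1)$, so on $\Omega$ none of these fits is clipped at $x_0$. By homogeneity and Jensen's inequality,
$$
\mathbb E\,\mathbf 1_\Omega(e_\varphi^2+e_\omega^2+e_\xi^2)\lesssim\varepsilon^2
$$
for each such $\varphi$. Since $\Delta\lesssim|h-1|+|W\phi-\phi|$, Lemma 7 gives i) and iii).

Lemma 7 and the addition formula for the cosine also give
$$
\mathbb E\,\mathbf 1_\Omega\sum_iw_i(x_0)\big(1-\cos2\pi\ell(x_i-x_0)^{(j)}\big)\lesssim\varepsilon\ell^\beta.\tag{16}
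$$
For $\alpha>2$, we used here the case $\ell=1$ together with $1-\cos\ell t\le\ell^2(1-\cos t)$.

If $\mathsf d(x_0,x_i)>R$, then $R<2\sqrt d$, and some coordinate $t$ of $x_i-x_0$ satisfies $|\sin\pi t|>R/(2\sqrt d)$. For $L:=\lceil4\sqrt d/R\rceil$, this implies
$$
\frac1L\sum_{\ell=1}^L\cos2\pi\ell t\le\frac1{L|\sin\pi t|}\le\frac12.
$$
Averaging (16) over $\ell\le L$ and summing over $j$ proves the first part of ii). The second follows by integrating over $R$, using $h(x_0)\le8$ for $R\le b$. ∎

**Proof of the lower bound in Theorem 3.** By (2) it suffices to bound $\varepsilon$ from below. We may assume that $\varepsilon$ is smaller than a suitable constant, so that in particular $\mathbb E\,\mathbf 1_\Omega h(x_0)\ge7/8$.

Fix $R:=C_1b$ with $C_1\ge1$ so large that the first expectation in Lemma 8 ii) is at most $1/16$. We call a point *near* if it lies within distance $R$ of $x_0$. Put $U:=n\varepsilon^2b^d$.

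*Step 1: all $d$, $\alpha$ and $\tau$.* The expected number of near design points is $\lesssim nb^d$. By the Cauchy–Schwarz inequality and Lemma 8 i),
$$
\frac34\le\mathbb E\,\mathbf 1_\Omega\sum_{x_i\text{ near}}w_i(x_0)\lesssim\varepsilon\,(nb^d)^{1/2}.
$$
Thus $U\gtrsim1$, that is, $\varepsilon^2\gtrsim n^{-2\beta/(2\beta+d)}$. This settles the cases $d\le4$ and $\alpha\le1$.

From now on let $d\ge5$ and $\beta>1$. Suppose that $\eta\le b$, that $\Omega'\subset\Omega$ is an event, and that $\sigma$ is a random measure on the good near points with $\mathbb E\,\mathbf 1_{\Omega'}\int g(x_0,z)\,d\sigma(z)\ge1/16$. Then Lemma 6, the Cauchy–Schwarz inequality and Lemma 8 ii) give
$$
\frac{\eta^2}{b^2}\lesssim\mathbb E\,\mathbf 1_{\Omega'}\iint_{\mathsf d(z,z')\le6\eta}g(x_0,z)g(z,z')\,d\sigma(z)\,d\sigma(z').\tag{17}
$$

*Step 2: $\tau>1/2$.* Let $\eta:=\max\{C_2\varepsilon,n^{-1/d}\}$. For small $\varepsilon$ we have $\eta\le b$, because $\beta>1$ and $n^{-1/d}\lesssim b\varepsilon^{2/d}$ by Step 1.

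Let $\Omega'$ be the part of $\Omega$ on which every ball of radius $6\eta$ around a design point contains at most $C_3n\eta^d\log n$ design points. Since $n\eta^d\ge1$, Chernoff's bound and a union bound give $\mathbb P(\Omega\setminus\Omega')\le1/64$ for a large constant $C_3$.

Let $\sigma$ be the counting measure of the good near design points. By Lemma 8 iii) and Markov's inequality,
$$
\mathbb E\,\mathbf 1_{\Omega'}\int g(x_0,z)\,d\sigma(z)\ge\frac78-\frac8{64}-\frac1{16}-\frac{C\varepsilon}\eta\ge\frac12
$$
for a large constant $C_2$. On $\Omega'$, the double integral in (17) is at most
$$
(C_3n\eta^d\log n)^{1/2}\sum_iw_i(x_0)V(x_i).
$$
Hence (17) and Lemma 8 iii) yield
$$
\eta^{4-d}\lesssim b^4\varepsilon^2\,n\log n.\tag{18}
$$
If $\eta=n^{-1/d}$, then (18) and $b^2\le\varepsilon$ give $\eta^4\lesssim\varepsilon^4\log n$. So $\eta\lesssim\varepsilon(\log n)^{1/4}$ for both possible values of $\eta$. Inserting this into (18), we find
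$$
n(\log n)^{d/4}\gtrsim\varepsilon^{2-d}b^{-4}=\varepsilon^{-2/\rho}.
$$
Since $\rho\le2/d$, we conclude that $\varepsilon^2\gtrsim n^{-\rho}(\log n)^{-1/2}$.

*Step 3: $\tau=1/2$.* Now $\Omega=\{h(x_0)\le8\}$. The bound $\varepsilon^2\gtrsim n^{-\rho}$ is equivalent to
$$
U\gtrsim(b/\varepsilon)^{2(d-4)/d}.\tag{19}
$$
Let $\eta:=C_4\varepsilon\sqrt U$, with $C_4$ fixed below. If $\eta>b$, then $U\gtrsim(b/\varepsilon)^2$ and (19) holds. So assume $\eta\le b$.

Add an independent point $z=x_{n+1}\sim\mu$ to the design, keeping the product of sample size and regularization parameter fixed. By (9), the new weights are
$$
w_{n+1}^+(x)=\frac{g(x,z)}{1+g(z,z)},\qquad w_i^+(x)=w_i(x)-w_{n+1}^+(x)w_i(z)\in[0,w_i(x)],\quad i\le n.
$$
The variables $w_1^+(x_0),\dots,w_{n+1}^+(x_0)$ are exchangeable. Put $h^+:=\sum_{i\le n+1}w_i^+$. Since $h=\sum_{i\le n}w_i^++h(z)w_{n+1}^+$, we have
$$
h^+/2\le h\le2h^+\quad\text{on }X\text{ whenever }z\text{ is good.}\tag{20}
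$$

Define $p(x,z):=(n+1)\,w_{n+1}^+(x)\,\mathbf 1\{h^+(x)\le16\}$. By exchangeability and Lemma 8 i),
$$
\mathbb E\,p(x_0,z)^2\le\frac{(n+1)^2}n\Big(\mathbb E\,\mathbf 1_\Omega V(x_0)^2+256\,\mathbb P(\Omega^c)\Big)\lesssim n\varepsilon^2.
$$
Consider the two local averages
$$
\nu(z):=\int_{\mathsf d(x,z)\le R}p(x,z)\,d\mu(x),\qquad\nu'(z):=\int_{\mathsf d(z,z')\le6\eta}p(z,z')\,d\mu(z').
$$
By the Cauchy–Schwarz inequality,
$$
\mathbb E\,\nu(z)^2\lesssim U,\qquad\mathbb E\,\nu'(z)^2\lesssim U(\eta/b)^d.\tag{21}
$$

We apply (17) with $\Omega'=\Omega$ and
$$
d\sigma(z):=\frac{n+1}{1+g(z,z)}\,\mathbf 1\{z\text{ good and near}\}\,d\mu(z).
$$
To check its hypothesis, note that for small $\varepsilon$ the following inequalities hold simultaneously with probability at least $1/2$:
$$
\tfrac34\le h(x_0),\,h(z)\le2,\qquad w_{n+1}^+(x_0)\le\tfrac18,\qquad\sum_{i\le n:\ x_i\text{ not near}}w_i(x_0)\le\tfrac14.
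$$
This follows from Lemma 8 i), the choice of $R$, and the fact that $w_{n+1}^+(x_0)$ has the same law as $w_1^+(x_0)\le V(x_0)$. On this event $h^+(x_0)\le4$, and the near points carry a total new weight of at least $1/4$. By exchangeability,
$$
\mathbb E\,p(x_0,z)\,\mathbf 1\{h^+(x_0)\le4,\ z\text{ near}\}\ge\tfrac18.
$$
By Lemma 8 i), the probability that $z$ is not good is $\lesssim\varepsilon^2/\eta^2$. By (21), such $z$ contribute at most $C\sqrt U\varepsilon/\eta=C/C_4$ to the last expectation. We choose $C_4$ so that this is at most $1/16$. For good $z$, the inequality $h^+(x_0)\le4$ implies $\Omega$ by (20). Thus $\mathbb E\,\mathbf 1_\Omega\int g(x_0,z)\,d\sigma(z)\ge1/16$, as required.

On $\Omega$ and for good $z,z'$, (20) shows that the indicators in $p(x_0,z)$ and $p(z,z')$ equal one. The right-hand side of (17) is therefore at most $\mathbb E\,\nu(z)\nu'(z)$, and (21) gives
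$$
1\lesssim U(\eta/b)^{d/2-2}\lesssim U^{d/4}(\varepsilon/b)^{(d-4)/2}.
$$
This is (19). ∎

### 4.3 Proofs of Section 3: Upper Bounds

Write $f^\star:=f_\tau^\star$. By Taylor's formula, or by the Hölder condition if $\alpha\le1$, every centered random vector $Z$ in $\mathbb R^d$ satisfies
$$
|\mathbb Ef^\star(x+Z)-f^\star(x)|\lesssim(\mathbb E|Z|^2)^{\beta/2}.\tag{22}
$$

One lemma serves both constructions. Let $d'\le d$. Let $\Gamma\subset X$ be a finite set that is invariant under the shifts by $\eta\mathbf e_1,\dots,\eta\mathbf e_{d'}$ and for which the cubes $A_s$, $s\in\Gamma$, are disjoint. Put $N:=n\eta^d$ and
$$
\Lambda f(s):=\eta^{-2}\sum_{j=1}^{d'}\big(2f(s)-f(s+\eta\mathbf e_j)-f(s-\eta\mathbf e_j)\big),\qquad\|f\|_\Gamma^2:=\frac1{|\Gamma|}\sum_sf(s)^2.
$$

**Lemma 9.** *Let $P,n,\eta,b$ be as in Theorem 4. Suppose that a data-dependent $f:\Gamma\to[-1,1]$ satisfies*
$$
b^2\Lambda f(s)=\frac1N\sum_{x_i\in A_s}\psi_\tau\big(y_i-f(s)\big)+\gamma_s,\qquad|\gamma_s|\le2b^2,\quad s\in\Gamma.\tag{23}
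$$
*Then*
$$
\mathbb E\|f-f^\star\|_\Gamma^2\lesssim b^{2\beta}+\eta^{2\min\{\beta,1\}}+N^{-1}(\eta/b)^{d'}\Psi_{d'}(b/\eta).
$$

**Proof.** Let $N_s$ be the number of design points in $A_s$. Put $u:=f-f^\star$ and $\zeta_s:=N^{-1}\sum_{x_i\in A_s}\psi_\tau(y_i-f^\star(s))$. The slopes of $\psi_\tau$ lie in $[c_\tau,C_\tau]$, so (23) can be written as
$$
(b^2\Lambda+a)u=\zeta-b^2\Lambda f^\star+\gamma,
$$
where $a$ is diagonal with $c_\tau N_s/N\le a_s\le C_\tau N_s/N$. Put $G:=(b^2\Lambda+\frac12)^{-1}$ and $v:=G(\zeta-b^2\Lambda f^\star+\gamma)$. Then
$$
u=v+G(\tfrac12-a)u,\qquad(b^2\Lambda+a)(u-v)=(\tfrac12-a)v.\tag{24}
$$
Since $N\gtrsim\log^2n$, Chernoff's bound shows that $1/(2\kappa)\le N_s/N\le2\kappa$ for all $s$, outside an event of probability $\lesssim n^{-2}\lesssim\eta^2$. Outside that event, the second identity in (24) gives $\|u\|_\Gamma\lesssim\|v\|_\Gamma$. On it we use $|u|\le2$. It remains to bound $v$.

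The matrix $G/2$ is doubly stochastic. It is the transition matrix of the random walk with generator $-\Lambda$, stopped at an independent exponential time with mean $2b^2$. The displacement of this walk is centered and has second moment $4d'b^2$. By (22),
$$
\|Gb^2\Lambda f^\star\|_\infty=\|f^\star-\tfrac12Gf^\star\|_\infty\lesssim b^\beta.
$$
Consequently,
$$
\|v-G(\zeta-\mathbb E\zeta)\|_\infty\lesssim b^\beta+\|\mathbb E\zeta\|_\infty.\tag{25}
$$
Since $\psi_\tau$ is $1$-Lipschitz and $\mathbb E[\psi_\tau(y-f^\star(x))\mid x]=0$, we have $\|\mathbb E\zeta\|_\infty\lesssim\eta^{\min\{\beta,1\}}$.

Moreover, $\zeta$ is a sum of $n$ i.i.d. vectors with at most one non-zero entry each. Its covariance matrix is therefore at most $4\kappa I/N$, and
$$
\mathbb E\|G(\zeta-\mathbb E\zeta)\|_\Gamma^2\lesssim\frac{\operatorname{tr}G^2}{N|\Gamma|}.
$$
On each orbit of the shifts, $\Lambda$ has the eigenvalues $4\eta^{-2}\sum_j\sin^2(\pi\eta\ell_j)\ge16|\ell|^2$. Here $\ell$ runs over representatives of $\mathbb Z^{d'}/\eta^{-1}\mathbb Z^{d'}$ with $\|\ell\|_\infty\le1/(2\eta)$. Hence
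$$
\frac{\operatorname{tr}G^2}{|\Gamma|}\lesssim\eta^{d'}\sum_\ell(1+b^2|\ell|^2)^{-2}\lesssim(\eta/b)^{d'}\Psi_{d'}(b/\eta).\qquad∎
$$

**Proof of Theorem 4.** The fit $f=f_{D,\lambda,\tau}$ is bounded by $1$, and (7) is (23) with $d'=d$ and $\gamma=-b^2f$. Apply Lemma 9, and use $|f^\star(x)-f^\star(s)|\lesssim\eta^{\min\{\beta,1\}}$ for $x\in A_s$. ∎

**Proof of Theorem 5.** *Parameters.* Put $\varepsilon^2:=(n^{-1}\log^2n)^\rho$, $b:=\varepsilon^{1/\beta}$ and $t:=(\varepsilon/b)^{2/d}$. Then $t\to0$ and $n=\varepsilon^{-2}b^{-d}t^{4-d}\log^2n$. Choose reciprocals of integers $\eta\asymp bt^2$ and $\eta'\asymp bt$, and let
$$
\Gamma:=\big(\eta\mathbb Z^4\times\eta'\mathbb Z^{d-4}\big)/\mathbb Z^d,\qquad d':=4.
$$
For large $n$ the cubes $A_s$ are disjoint. Their total volume is $q:=|\Gamma|\eta^d\asymp t^{d-4}$. Using $\varepsilon^2=b^2t^d$ and $\eta\gtrsim\varepsilon\ge b^2$, we find
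$$
q\eta^2\asymp\varepsilon^2,\qquad nqb^d\gtrsim\varepsilon^{-2},\qquad N\asymp\eta^2b^{-4}\log^2n\gtrsim\log^2n.\tag{26}
$$

*The kernel.* Partition the complement of the cubes into a finite family $\mathcal B$ of cells of diameter at most $1/n$. For each $B\in\mathcal B$ choose $x_B\in B$. Add to $x_B$ a vector uniform on $[-b,b]^d$, and round each coordinate at random, without bias, to a neighboring grid value. Let $\pi_B$ be the resulting distribution on $\Gamma$, viewed as a row vector.

The displacement is centered and of size $\lesssim b$. For fixed $s$, the probability of rounding a point to $s$ integrates to $1/|\Gamma|$ over $X$. Also, $\pi_B(s)=0$ unless $B$ lies within distance $\lesssim b$ of $s$. With (22), these facts give
$$
\sup_{x\in B}|\pi_Bf^\star-f^\star(x)|\lesssim\varepsilon,\qquad\max_s\pi_B(s)\lesssim\frac1{|\Gamma|b^d},\qquad\max_s\sum_B\mu(B)\pi_B(s)\lesssim\frac1{|\Gamma|}.\tag{27}
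$$
On the functions that are constant on all cells $A_s$ and $B$, define
$$
\|f\|_H^2:=\eta^d\sum_sf(s)\,(f+\Lambda f)(s)+\frac{\eta^d}{2|\mathcal B|}\sum_{B,s}\pi_B(s)\big(f(B)-f(s)\big)^2.
$$
This is a norm of the form (5). Let $\lambda:=b^2$ and $f:=f_{D,\lambda,1/2}$.

*The error on the cubes.* Since $|f|\le1$, condition (7) at the cells $A_s$ has the form (23). We use the notation from the proof of Lemma 9. That lemma and (26) give $\mathbb E\|u\|_\Gamma^2\lesssim\eta^2$. The cubes therefore contribute $\lesssim q\eta^2\lesssim\varepsilon^2$ to the expected squared error.

*The error elsewhere.* A given cell $B$ contains a design point with probability $\lesssim n^{1-d}\lesssim\varepsilon^2$. If it contains none, then (7) gives $f(B)=\pi_Bf$. By the first bound in (27), it remains to show
$$
\mathbb E\sum_B\mu(B)(\pi_Bu)^2\lesssim\varepsilon^2.
$$
We use the first identity in (24). Since $G/2$ is doubly stochastic, the probability vectors $\tilde\pi_B:=\pi_BG/2$ also satisfy the last two bounds in (27).

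As $\tau=1/2$ and $P_X=\mu$, the number $2\,\mathbb E\zeta_s$ is the mean of $f^\star-f^\star(s)$ over $A_s$. By (22), its absolute value is $\lesssim\eta^\beta\lesssim\varepsilon$. Hence (25), the covariance bound for $\zeta$, and (26) yield
$$
\mathbb E(\pi_Bv)^2\lesssim\varepsilon^2+\frac1N\sum_s\tilde\pi_B(s)^2\lesssim\varepsilon^2+\frac1{nqb^d}\lesssim\varepsilon^2.
$$

Finally, $a_s=N_s/(2N)$. By Bernstein's inequality and (26),
$$
\max_s|a_s-\tfrac12|\le N^{-1/2}\log n\lesssim b^2/\eta
$$
outside an event of probability $\lesssim n^{-2}$, on which we use $|u|\le2$. Outside that event, Jensen's inequality gives
$$
\sum_B\mu(B)\big(\pi_BG(\tfrac12-a)u\big)^2\lesssim\frac{b^4}{\eta^2}\sum_{B,s}\mu(B)\tilde\pi_B(s)u(s)^2\lesssim\frac{b^4}{\eta^2}\|u\|_\Gamma^2.
$$
The right-hand side has expectation $\lesssim b^4\le\varepsilon^2$. ∎

**Proof of the upper bound in Theorem 3.** The clipped excess risk is bounded, so we may assume that $n$ is large. By (2) it suffices to bound the squared $L_2$-error.

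If $\alpha\le1$, apply Theorem 4 with $\eta=b\asymp n^{-1/(2\alpha+d)}$. If $\alpha>1$, apply it with $\eta\asymp\varepsilon$ and $b=\varepsilon^{1/\beta}$, where $\varepsilon$ is chosen as follows.

- For $d\le3$, define $\varepsilon$ by $n=\varepsilon^{-2}b^{-d}$. Then $n\eta^d\gtrsim\varepsilon^{-1/2}$, which grows polynomially in $n$.
- For $d\ge4$, define $\varepsilon$ by $n=\varepsilon^{2-d}b^{-4}\log^2n$. Then $n\eta^d\asymp\varepsilon^2b^{-4}\log^2n\ge\log^2n$.

In both cases Theorem 4 bounds the error by $C\varepsilon^2$. In the first case $\varepsilon^2=n^{-\rho}$. In the second, $\varepsilon^2=(n^{-1}\log^2n)^\rho$ with $\theta=1$ in (3). The remaining case $\alpha>1$, $d\ge5$, $\tau=1/2$ is Theorem 5. Since $\rho\le1/2$ for $d\ge4$, the logarithmic factor is at most $\log n$. ∎
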